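# On the error distribution of the quasi-random search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A crude global search with $N=2^\nu$ points of an $n$-dimensional Sobol' sequence is applied to trial functions that depend on $m\ge2$ randomly selected variables. Let $m$ and $\nu \bmod m$ be fixed, $N\to\infty$ and $N\le n^m$. Then the scaled error has the same limit distribution for all but an exponentially small proportion of the admissible direction numbers. This distribution is strictly worse at every level than the Weibull distribution of the random search, and its tail decreases only as $z^{-m}$. Selecting the direction numbers of each coordinate from a fixed number of random candidates, by any rule, does not change the limit.

*Keywords:* Optimization; Crude search; Random search; Quasi-random search; Sobol' sequence; Digital nets

## 1. Introduction

A crude search evaluates the objective at $N$ points chosen in advance and keeps the best value. It is a reasonable method when only $m$ of the $n$ variables matter and it is not known which. For this situation Sobol' and Bakin [17] studied the distribution of a scaled error $\eta$. For independent random points they obtained the limit law $P\{\eta\ge z\}=\exp(-z^m)$. For the points of an $LP_\tau$-sequence (Sobol' sequence) they had no analytical law when $m\ge2$. In their experiment with $n=8$ and $N=256$, these points gave a smaller mean error than random points for every $m$.

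The leading variables in that experiment were always the first $m$. *What becomes of the advantage if $n$ is large and the leading variables are selected at random?*

Later work does not seem to answer this. Bousquet et al. [2] proved advantages of low-discrepancy search at extreme quantiles in a fixed dimension and left the intermediate quantiles open. Noonan and Zhigljavsky [13] found numerically that Sobol' points and random points cover a high-dimensional cube almost equally well. Individual two-dimensional projections of a Sobol' sequence are known to be poor [12], and Joe and Kuo [9] optimized the direction numbers for this reason. Pan and Owen [15] used completely random generating matrices as a model, with the warning that the constructions in actual use may be atypical. We know of no limit law for the search error of Sobol' points with $m\ge2$.

We show that for typical direction numbers the advantage turns into a loss. Let $m\ge2$ and $\nu\bmod m$ be fixed, $N=2^\nu\to\infty$ and $N\le n^m$. Then $P\{\eta\ge z\}$ tends to a function $G(z)$ such that

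$$G(z)>\exp(-z^m),\qquad G(z)\ge\frac1{1+2^{m+1}z^m}\qquad\text{for all } z>0 .$$

The same holds for most larger $\nu$. If $n^\varepsilon\le N\le n^{m-\varepsilon}$, it holds even after an arbitrary optimization over $n^{c}$ random candidates per coordinate, with a small $c=c(m,\varepsilon)>0$. The precise statements are in Section 7.

In Sections 3 and 4 the function $G$ is obtained from a completely random digital net. The main step, in Sections 5 and 6, shows that near a random point a typical projection of a Sobol' net looks like such a net.

## 2. Trial functions

Let $I=[0,1]$, let $m\ge2$ be fixed, and let $J\subset\{1,\dots,n\}$ be a set of $m$ leading variables. Following [17], we maximize the function $-\max_{j\in J}|x_j-\xi_j|$, where $\xi$ is uniformly distributed in $I^n$. A set of searching points $x^{(0)},\dots,x^{(N-1)}$ is called a *net*. Its scaled error is

$$\eta=2N^{1/m}\min_i\max_{j\in J}|x^{(i)}_j-\xi_j| .$$

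Its expectation and standard deviation are denoted by $M\eta$ and $\sigma(\eta)$. Until Section 7 the set $J$ is fixed, so we work in $I^m$.

We always assume that

$$N=2^\nu,\qquad \nu=mk+l,\qquad 0\le l<m,$$

with $l$ fixed. The inequality $\eta\ge z$ means that the net misses the open cube $B$ with center $\xi$ and side $w=z2^{-k-l/m}$. Adding the volumes of $N$ cubic shells, we see that for every net

$$P\{z\le\eta<z'\}\le (z')^m-z^m ,\qquad 0\le z<z'. \tag{1}$$

The constants in $O(\cdot)$ will depend only on $m$ and $z$.

Take an integer $h$, $1\le h\le k$. Dyadic cubes with sides $2^{-(k-h)}$ and $2^{-(k+h)}$ will be called *large* and *small cells*. A large cell is labelled by the first $k-h$ binary digits of each coordinate, that is, by a vector $y\in\mathbb F_2^{m(k-h)}$. A small cell inside it is labelled by the next $2h$ digits of each coordinate, $x\in\mathbb F_2^{2mh}$. Let $Y(y)\subset\mathbb F_2^{2mh}$ be the set of small cells of $y$ that contain points of the net.

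Any $Y\subset\mathbb F_2^{2mh}$ may be regarded as a set of points of $I^m$ with $2h$-digit coordinates. Let $\varphi(Y)$ be the probability that an open cube with side $z2^{-h-l/m}$ and center uniform in $I^m$ misses $Y$.

**Lemma 1.** *For every net, $P\{\eta\ge z\}$ differs by $O(2^{-h})$ from the mean of $\varphi(Y(y))$ over all $y$.*

**Proof.** Truncate all coordinates of the points to $k+h$ digits. This changes $\eta$ by at most $2^{2-h}$, so by (1) it changes the probability by $O(2^{-h})$. If $B$ lies in the large cell containing $\xi$, then for the truncated net the event $\eta\ge z$ is, after rescaling, the event that defines $\varphi$. The cube leaves that cell with probability at most $mz2^{-h}$. □

We shall also use the numbers

$$d=mh+l,\qquad s=mh-l .$$

Both are at least $h$, and $d+s=2mh$.

## 3. Random digital nets

Let $\oplus$ denote digitwise addition modulo 2, and let $X_0,\dots,X_\nu$ be independent uniform points of $I^m$. The *random digital net* consists of the points

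$$x^{(i)}=X_0\oplus i_1X_1\oplus\dots\oplus i_\nu X_\nu,\qquad (i_1,\dots,i_\nu)\in\mathbb F_2^\nu . \tag{2}$$

Points with affinely independent indices are independent and uniform. In particular, this is true of any three points.

Let $T_\nu(B)$ be the probability that (2) misses a measurable set $B$ of volume $|B|$. The next statement is the known monotonicity of the Gowers norms [8], applied to the complement of $B$.

**Lemma 2.** *For $\nu\ge1$ we have $T_\nu(B)\ge T_{\nu-1}(B)^2$. Consequently $T_\nu(B)\ge(1-|B|)^N$.*

**Proof.** The points $X_0$ and $X_0\oplus X_\nu$ are independent and uniform. Hence, given $X_1,\dots,X_{\nu-1}$, the halves $i_\nu=0$ and $i_\nu=1$ miss $B$ independently and with the same probability $u$. Therefore $T_\nu=Mu^2\ge(Mu)^2=T_{\nu-1}^2$. Finally, $T_0=1-|B|$. □

Thus the net (2) is never better than independent points, whatever the objective is.

Let $G_h(z)$ be the mean of $\varphi(Y)$ over all $d$-dimensional affine subspaces $Y$ of $\mathbb F_2^{2mh}$.

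**Theorem 3.** *For the random digital net the limit*

$$G(z)=\lim_{k\to\infty}P\{\eta\ge z\}$$

*exists. The function $G$ depends only on $m$ and $l$, is continuous, and satisfies $G(z)=G_h(z)+O(2^{-h})$.*

**Proof.** The label $y$ of the point (2) is a uniformly random affine function of the index. It is surjective except with probability at most $2^{-d}$. In the surjective case the indices falling into a given large cell form an affine space of dimension $d$.

On this space the label $x$ is an independent uniformly random affine function, which is injective except with probability at most $2^{-s}$. Given injectivity, its image is a uniform $d$-dimensional affine subspace.

By Lemma 1, $P\{\eta\ge z\}=G_h(z)+O(2^{-h})$ for all $k\ge h$. So these probabilities form a Cauchy sequence in $k$. Continuity follows from (1). □

## 4. The limit distribution

For $z>0$ let $\alpha\in(\frac12,1]$ be such that $z2^{-l/m}/\alpha$ is an integer power of 2. Put

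$$\psi(z)=\alpha\left(\tfrac32-\alpha\right).$$

This function is continuous, $\psi(2z)=\psi(z)$, and $\frac12\le\psi\le\frac9{16}$.

**Theorem 4.** *For all $z>0$,*

$$G(z)>\exp(-z^m), \tag{3}$$

$$\frac1{1+2^{m+1}z^m}\le G(z)\le\frac1{1+z^m}. \tag{4}$$

*As $z\to\infty$,*

$$G(z)\sim\tfrac12\,\psi(z)^m z^{-m}. \tag{5}$$

**Proof.** We may take $B$ modulo 1, since it meets the boundary with probability tending to zero. Then $B$ is a product of $m$ independent uniformly placed arcs of length $w$, and its volume is $\beta=z^m/N$.

Put $\delta=w/\alpha$, which is a power of 2. An arc meets two dyadic intervals of length $\delta/2$ with probability $2-2\alpha$, and three with probability $2\alpha-1$.

First we prove (3). Fix an integer $i\ge0$ such that $\theta=2^{-i}z^m\le4^{-m/3}$, so that $\theta<\frac12$. Consider the net (2) with $N'=2^{\nu-i}$ points. Let $S_r$ be the expected number of sets of $r$ indices whose points all lie in $B$. By Bonferroni's inequality,

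$$T_{\nu-i}(B)\ge1-S_1+S_2-S_3+S_4-S_5 .$$

A set of at most five indices is affinely dependent only if it contains a two-dimensional affine plane, and then it contains exactly one. There are $N_4=N'(N'-1)(N'-2)/24$ planes. The four points of a plane lie in $B$ with probability $\Gamma_B=\int(1_B*1_B)^2$, where the convolution is taken with respect to $\oplus$. Hence

$$T_{\nu-i}(B)\ge\sum_{r=0}^5\binom{N'}r(-\beta)^r+N_4(\Gamma_B-\beta^4)\bigl(1-(N'-4)\beta\bigr).$$

Three dyadic intervals of length $\delta/2$ lie in a coset of a subgroup of measure $2\delta$. So $1_B*1_B$ is supported on a set of volume at most $(2\delta)^m\le4^m\beta$. Its integral is $\beta^2$, and the Cauchy–Schwarz inequality gives $\Gamma_B\ge4^{-m}\beta^3$. Thus, uniformly in $\xi$,

$$\liminf_{k\to\infty}T_{\nu-i}(B)\ge e^{-\theta}-\frac{\theta^6}{720}+\frac{4^{-m}\theta^3}{48}>e^{-\theta}.$$

By Lemma 2, $T_\nu\ge T_{\nu-i}^{2^i}$, and (3) follows.

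Second, we prove (4). If pairwise independent events have probabilities with sum $\lambda$, then by the second moment inequality at least one occurs with probability at least $\lambda/(1+\lambda)$. Applied to the events $x^{(i)}\in B$, this gives the upper bound, as it does for random affine lattices [1].

For the lower bound we use Walsh functions, the characters for $\oplus$. Each arc covers more than half of some dyadic interval of length $\delta/2$. A Walsh function that is constant on the arc is therefore one of the $2/\delta$ functions that are constant on all such intervals. Equality of its values on two or three intervals imposes one or two independent linear conditions. So the number $W$ of Walsh functions that are constant on $B$ satisfies

$$N/W=z^m\zeta_1\cdots\zeta_m ,$$

where the $\zeta_j$ are independent and equal $1/\alpha$ or $2/\alpha$ with probabilities $2-2\alpha$ and $2\alpha-1$. Note that $\zeta_j\ge1$, $M\zeta_j=2$ and $M\zeta_j^{-1}=\psi(z)$.

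For each nontrivial Walsh function $\chi$ that is constant on $B$, consider the event

$$\chi(X_1)=\dots=\chi(X_\nu)=1,\qquad \chi(X_0)=-\chi|_B . \tag{6}$$

These events have probability $1/(2N)$, are pairwise independent, and force the net to miss $B$. Letting $k\to\infty$, we obtain

$$G(z)\ge M(1+2z^m\zeta_1\cdots\zeta_m)^{-1}.$$

Jensen's inequality now gives the lower bound in (4). The same formula gives $G(z)\ge\frac12\psi(z)^mz^{-m}-\frac14z^{-2m}$.

Third, we prove the upper bound in (5). Fix $0<\varepsilon<\frac12$. Let $B'$ be the cube concentric with $B$ that corresponds to $z'=(1-2\varepsilon)z$. Divide $I^m$ into dyadic cubes with side in $(\varepsilon w/2,\varepsilon w]$. Those that meet $B'$ lie in $B$.

At most $(2/\varepsilon)^mNz^{-m}$ Walsh functions are constant on every cube of this partition. Call a nontrivial one *dual* if it equals 1 at $X_1,\dots,X_\nu$. Two distinct dual functions exist with probability at most $(2/\varepsilon)^{2m}z^{-2m}$. If there is no dual function, every cube is occupied. If there is exactly one, $\chi$, the occupied cubes are those on which $\chi=\chi(X_0)$. In this case the net can miss $B$ only if $\chi$ is constant on $B'$ and (6) holds for $B'$. Hence

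$$G(z)\le\tfrac12\psi(z')^m(z')^{-m}+(2/\varepsilon)^{2m}z^{-2m}.$$

Let $z\to\infty$ and then $\varepsilon\to0$, using the uniform continuity of $\psi$ as a function of $\log z$. □

## 5. $LP_\tau$-sequences

We recall the construction [3, 16]. Different coordinates use different primitive polynomials over $\mathbb F_2$. For a coordinate with the polynomial

$$p=t^e+a_1t^{e-1}+\dots+a_{e-1}t+1$$

one chooses *direction numbers* $V_1,\dots,V_e\in(0,1)$ such that each $2^iV_i$ is an odd integer. For $i>e$,

$$V_i=a_1V_{i-1}\oplus\dots\oplus a_{e-1}V_{i-e+1}\oplus V_{i-e}\oplus2^{-e}V_{i-e}. \tag{7}$$

This coordinate of the point with index $(i_1,\dots,i_\nu)$ is $i_1V_1\oplus\dots\oplus i_\nu V_\nu$. (One van der Corput coordinate is usually added. A single coordinate has no effect on the results of Section 7.)

Every such choice gives an $LP_\tau$-sequence. *Random direction numbers* will mean a uniform choice, independent for different coordinates. Probability and expectation with respect to it are denoted by $\mathbf P$ and $\mathbf E$.

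Let $c_{ri}$ be the $r$th binary digit of $V_i$, and put $Z_r=\sum_{i\ge1}c_{ri}t^{-i}$. The following description is known [7, 18].

**Lemma 5.** *There are polynomials $g_1,\dots,g_e$, with $\deg g_r=e-r$, such that*

$$Z_{qe+r}=g_r/p^{q+1},\qquad q\ge0,\quad 1\le r\le e .$$

*Let $U$ be the inverse of the matrix whose $r$th row lists the coefficients of $t^{e-1},\dots,t^0$ in $g_r$. The choices of direction numbers correspond bijectively to the upper unitriangular matrices $U$.*

**Proof.** By (7), $c_{rr}=1$ and $c_{ri}=0$ for $i<r$, so $\deg pZ_r=e-r$. Also by (7), the part of $pZ_r$ with negative powers is zero for $r\le e$ and equals $Z_{r-e}$ for $r>e$. This proves the formula with $g_r=pZ_r$. The matrix of the $g_r$ is the arbitrary upper unitriangular matrix $(c_{ri})_{r,i\le e}$ multiplied by a fixed one that depends on $p$. □

Let coordinate $j$ have the polynomial $p_j$ of degree $e_j$ and the matrix $U_j$. Write $k=q_je_j+r_j$ with $0\le r_j<e_j$. For $\rho>0$ we call the coordinate *$\rho$-regular* if

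$$\rho\le r_j\le e_j-\rho . \tag{8}$$

In the rest of this section the leading coordinates $j=1,\dots,m$ are $\rho$-regular, and $(2m+3)h\le\rho$.

We now describe the linear relations between the digits of the points. Put $\Pi=\prod_jp_j^{q_j+1}$. By Lemma 5 and partial fractions, the series $Z_{j,i}$ with $i\le(q_j+1)e_j$ form a basis of the proper fractions with denominator $\Pi$. So for $\deg f<\deg\Pi$ we can write

$$f/\Pi=\sum_{j,i}\lambda_{j,i}(f)Z_{j,i}.$$

Associate with $f$ the linear form that has coefficient $\lambda_{j,i}(f)$ at digit $i$ of coordinate $j$. This form vanishes on the whole net if and only if $f/\Pi$ has no terms $t^{-1},\dots,t^{-\nu}$, that is,

$$\deg f<D:=\deg\Pi-\nu=\sum_j(e_j-r_j)-l .$$

Let $\mu_j(f)$ be the row vector with components $\mu_{j,r}(f)=\lambda_{j,q_je_j+r}(f)$, $1\le r\le e_j$. Let $\gamma_j(f)$ list the coefficients of $f\cdot(\Pi/p_j^{q_j+1})^{-1}\bmod p_j$, starting with that of $t^{e_j-1}$. Multiplying the expansion by $\Pi$ and reducing modulo $p_j$, we find

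$$\mu_j(f)=\gamma_j(f)\,U_j . \tag{9}$$

The vector $\gamma_j(f)$ is a linear bijective function of $f\bmod p_j$ and does not depend on the direction numbers.

Divide the indices $r=1,\dots,e_j$ into the *head* $r\le r_j-h$, the *middle* $r_j-h<r\le r_j+h$, and the *tail* $r>r_j+h$. The middle corresponds to the digits that label small cells. The length of the tail is $\kappa_j=e_j-r_j-h$, and

$$\kappa_j\ge\rho-h,\qquad e_j-\kappa_j\ge\rho,\qquad D-\sum_j\kappa_j=s . \tag{10}$$

Let $\pi_j(f)$ be the head of $\gamma_j(f)$. Since $U_j$ is unitriangular, $\pi_j(f)$ and the head of $\mu_j(f)$ are invertible linear functions of each other.

The relations that involve only the first $k+h$ digits of each coordinate form the space

$$\mathcal K=\{f:\ \deg f<D,\ \text{the tail of }\mu_j(f)\text{ is zero for every }j\}.$$

It depends only on the tail columns of the matrices $U_j$. By (10), $\dim\mathcal K\ge s$.

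**Lemma 6.** *Let the direction numbers be random, and fix $j$. Define $\mathcal K'$ like $\mathcal K$, using the same $U_j$ and independent copies $U_i'$ of the $U_i$, $i\ne j$. Except with probability $O(2^{-h})$, both spaces have dimension $s$, and the map $(f,f')\mapsto\pi_j(f)+\pi_j(f')$ is injective on $\mathcal K\times\mathcal K'$.*

**Proof.** Suppose that $p_i\nmid f$. If the first nonzero component of $\gamma_i(f)$ is in the tail, then by (9) the tail of $\mu_i(f)$ is nonzero. Otherwise that tail is uniformly distributed. In either case it vanishes with probability at most $2^{-\kappa_i}$. These events are independent for different $i$.

Let $\mathcal K_0$ be the set of elements of $\mathcal K$ that are coprime to $\Pi$. By (10), $\mathbf E|\mathcal K_0|\le2^s$. Classify the other nonzero $f$ by the nonempty set $S$ of those $i$ for which $p_i\mid f$. The expected number of them in $\mathcal K$ is at most

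$$\sum_{S\ne\emptyset}2^{D}\prod_{i\in S}2^{-e_i}\prod_{i\notin S}2^{-\kappa_i}\le2^{m+s-\rho}=O(2^{-h}).$$

Hence $\mathbf E(|\mathcal K|-2^s)=O(1)$. The variable $|\mathcal K|-2^s$ is either zero or at least $2^s$. So, except with probability $O(2^{-h})$, we have $\dim\mathcal K=s$ and $\mathcal K=\mathcal K_0\cup\{0\}$. The same holds for $\mathcal K'$.

Now fix $U_j$ and a vector $v$. If $f\in\mathcal K$ and $\pi_j(f)=v$, only the middle of $\mu_j(f)$ is undetermined. Thus $f$ lies in one of $2^{2h}$ given residue classes modulo $p_j$. Each class contains at most $\max(1,2^{D-e_j})$ polynomials of degree less than $D$. By (10), and since $m\ge2$,

$$
\begin{aligned}
\mathbf P\{v\in\pi_j(\mathcal K_0)\mid U_j\}&\le2^{2h}\max(1,2^{D-e_j})\prod_{i\ne j}2^{-\kappa_i}\\
&\le2^{2h}\max(2^{h-\rho},2^{s-\rho})\le2^{(m+2)h-\rho}.
\end{aligned}
$$

Given $U_j$, the spaces $\mathcal K$ and $\mathcal K'$ are independent. When $\dim\mathcal K'=s$, we sum the last bound over at most $2^{mh}$ vectors $v\in\pi_j(\mathcal K')$ and obtain $2^{(2m+2)h-\rho}\le2^{-h}$. So, except with probability $O(2^{-h})$, the equality $\pi_j(f)=\pi_j(f')$ implies $f=0$. By symmetry it also implies $f'=0$. □

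## 6. Fixed leading variables

For given direction numbers put $\Phi(U_1,\dots,U_m)=P\{\eta\ge z\}$.

**Theorem 7.** *Let the $m\ge2$ leading coordinates be $\rho$-regular and have random direction numbers. For arbitrary real functions $u_j$ with $|u_j|\le1$,*

$$\mathbf E\Bigl[(\Phi-G(z))\prod_{j=1}^mu_j(U_j)\Bigr]=O\bigl(2^{-\rho/(4m+6)}\bigr). \tag{11}$$

*In particular, $\mathbf E\Phi\to G(z)$ as $\rho\to\infty$, uniformly in $k$ and in the polynomials.*

The factors $u_j$ will allow us to treat optimized direction numbers. They are handled by the squaring argument used for inner-product extractors [4].

**Proof.** Put $h=\lfloor\rho/(2m+3)\rfloor$. We may assume that $h\ge1$. Let $\mathcal E$ be the event that $\dim\mathcal K=s$ and $\pi_1$ is injective on $\mathcal K$. By Lemma 6 it fails with probability $O(2^{-h})$.

On $\mathcal E$ choose a basis $f_1,\dots,f_s$ by a rule that depends only on $\mathcal K$. Let $A_j$ be the $s\times2h$ matrix whose $i$th row is the middle of $\mu_j(f_i)$, and put $A=(A_1|\cdots|A_m)$.

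The digit vectors of the truncated net form a linear space whose annihilator is given by $\mathcal K$. Therefore

$$Y(y)=\{x:\ Ax=b(y)\}, \tag{12}$$

where the $i$th component of $b(y)$ is the part of the relation $f_i$ that involves the digits $y$. These $s$ linear forms in $y$ are independent, since the heads of the $\mu_1(f_i)$ are. So $b(y)$ is uniform in $\mathbb F_2^s$ when $y$ is uniform. By Lemma 1, on $\mathcal E$,

$$\Phi=\Psi(A)+O(2^{-h}),\qquad \Psi(A)=2^{-s}\sum_{b\in\mathbb F_2^s}\varphi(\{x:Ax=b\}).$$

Let $\Psi_j$ be the result of averaging $\Psi$ over all values of $A_1,\dots,A_j$, with $\Psi_0=\Psi$. A uniform $s\times2mh$ matrix has rank $s$ except with probability at most $2^{-d}$. Given full rank and uniform $b$, the solution set is a uniform affine subspace of dimension $d$. Hence, by Theorem 3,

$$\Psi_m=G_h(z)+O(2^{-h})=G(z)+O(2^{-h}).$$

Put $\Delta_j=\Psi_{j-1}(A)-\Psi_j(A)$ on $\mathcal E$, and $\Delta_j=0$ otherwise. The left side of (11) equals

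$$\sum_{j=1}^m\mathbf E\Bigl[\Delta_j\prod_iu_i(U_i)\Bigr]+O(2^{-h}).$$

Apply the Cauchy–Schwarz inequality with respect to $U_j$. With primes as in Lemma 6,

$$\Bigl|\mathbf E\Bigl[\Delta_j\prod_iu_i(U_i)\Bigr]\Bigr|^2\le\mathbf E\Bigl[\Delta_j\Delta_j'\prod_{i\ne j}u_i(U_i)u_i(U_i')\Bigr]. \tag{13}$$

On the right, fix everything except the entries of $U_j$ that lie in head rows and middle columns. This fixes $\mathcal K$, $\mathcal K'$, their bases, the factors $u_i$, and all $A_i,A_i'$ with $i\ne j$.

If the conclusion of Lemma 6 holds, the $2s$ vectors $\pi_j(f_i),\pi_j(f_i')$ are linearly independent. By (9), $A_j$ and $A_j'$ are then independent uniform matrices. Since $\Psi_{j-1}-\Psi_j$ has mean zero in $A_j$, the conditional expectation in (13) vanishes. In all other cases it is at most 1 in absolute value. So the right side of (13) is $O(2^{-h})$, and the left side of (11) is $O(2^{-h/2})$. □

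**Remark.** Some condition like (8) is necessary. Suppose that $l=0$ and every $e_j$ divides $k$. The argument of Section 5 with $\Pi=\prod p_j^{k/e_j}$ shows that the first $k$ digits satisfy no relation. Then each dyadic cube of side $2^{-k}$ contains one point, and $\eta\le2$.

## 7. Unknown leading variables

Now let $J$ be uniformly distributed among the $m$-element subsets of $\{1,\dots,n\}$, independently of $\xi$. The symbols $P$, $M$ and $\sigma$ refer to $J$ and $\xi$, the sequence being fixed.

For each coordinate we draw $K$ independent random sets of direction numbers, the *candidates*. A selection $\omega$ of one candidate per coordinate defines an $LP_\tau$-sequence. Let $F_\omega(z)=P\{\eta\ge z\}$ for its first $N$ points. The case $K=1$ is that of a typical sequence without optimization. Put

$$c_m=\frac{1}{2^{m+1}m(4m+6)}.$$

**Theorem 8.** *Let $m\ge2$ and $l$ be fixed, and let $k,\rho,K$ depend on $n\to\infty$. Assume that $\rho\to\infty$, that all but $o(n)$ coordinates are $\rho$-regular, and that $K\le\min(n,2^\rho)^{c_m}$. Then for every $\varepsilon>0$ there is $c'>0$ such that, for all large $n$,*

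$$\mathbf P\Bigl\{\max_\omega\sup_{z\ge0}|F_\omega(z)-G(z)|>\varepsilon\Bigr\}\le e^{-c'n}.$$

*The maximum is taken over all $K^n$ selections.*

**Proof.** Fix $z$. Let $v_1,\dots,v_m$ range over the labels of the $nK$ candidates, and let $\operatorname{Av}$ denote averaging over such variables. If the $v_i$ belong to distinct $\rho$-regular coordinates, let $\Theta(v_1,\dots,v_m)$ be the corresponding value of $\Phi-G(z)$. Otherwise put $\Theta=0$. If $u$ is the indicator of the selected candidates, then uniformly in $\omega$

$$F_\omega(z)-G(z)=K^m\operatorname{Av}\bigl[\Theta(v_1,\dots,v_m)\,u(v_1)\cdots u(v_m)\bigr]+o(1).$$

We remove $u$ by $m$ applications of the Cauchy–Schwarz inequality, as in [5]. Say that the $i$th argument of $\Theta$ has type $i$. At step $i$, the variables of type $i$ are placed in the outer average. The inequality removes their factors $u$ and duplicates all other variables. The number of copies of $\Theta$ doubles. Two copies from different halves can share only their variable of type $i$.

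After $m$ steps we have

$$\max_\omega|F_\omega(z)-G(z)|\le K^mQ^{2^{-m}}+o(1).$$

Here $Q\ge0$ does not depend on $\omega$. It is the average of a product of $2^m$ copies of $\Theta$, any two of which share at most one variable.

In all but a fraction $O(1/n)$ of the terms of $Q$, the variables belong to distinct coordinates. In such a term take one copy of $\Theta$, and fix the candidates that do not occur in it. Each remaining copy becomes a function of at most one of its candidates and is bounded by 1. So Theorem 7 gives

$$\mathbf EQ=O\bigl(2^{-\rho/(4m+6)}+1/n\bigr).$$

By Jensen's inequality and the bound on $K$, it follows that $\mathbf E\max_\omega|F_\omega(z)-G(z)|\to0$.

We now use McDiarmid's inequality [11]: if a function of $n$ independent variables changes by at most $a$ when one variable is changed, it exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/(na^2))$. Replacing all candidates of one coordinate changes every $F_\omega(z)$ by at most $m/n$. This proves the required bound for a fixed $z$.

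Finally, $F_\omega$ and $G$ are nonincreasing, and $G$ is continuous with $G(0)=1$ and $G(\infty)=0$. So it suffices to consider finitely many $z$. □

**Corollary 9.** *The conclusion of Theorem 8 holds, for any assignment of distinct primitive polynomials, in each of the following cases:*

(a) *$N\to\infty$, $N\le n^m$, and $K$ is fixed;*

(b) *$n^\varepsilon\le N\le n^{m-\varepsilon}$ for a fixed $\varepsilon>0$, and $K\le n^{\varepsilon c_m/(2m)}$;*

(c) *$K$ is fixed, and $k$ avoids a certain set of integers, depending on $n$ and the degrees, whose density tends to zero as $n\to\infty$.*

**Proof.** There are $O(2^e/e)$ irreducible polynomials of degree at most $e$. If $\rho\le k$, every coordinate with $e_j\ge k+\rho$ is $\rho$-regular.

In case (a) we have $k\le\log_2n$. Take $\rho=\min(k,\frac12\log_2\log_2n)$. Then only $O(n/\sqrt{\log n})$ coordinates are irregular.

In case (b) take $\rho=(\varepsilon/m)\log_2n-1$. Then $\rho\le k$ and $k+\rho\le\log_2n$, so only $O(n/\log n)$ coordinates are irregular.

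In case (c) take $\rho=\sqrt{\log n}$. Coordinate $j$ is irregular for a periodic set of $k$ of density at most $(2\rho+1)/e_j$. All but $O(\sqrt n)$ coordinates have $e_j\ge\frac12\log_2n$. So the proportion of irregular coordinates, averaged over $k$, is $O((\log n)^{-1/2})$. It exceeds $(\log n)^{-1/4}$ only on a set of density $O((\log n)^{-1/4})$. □

**Corollary 10.** *Under the assumptions of Theorem 8, with probability one and for arbitrary selections $\omega=\omega(n)$,*

$$\lim_{n\to\infty}P\{\eta\ge z\}=G(z)>\exp(-z^m)\qquad\text{for all } z>0,$$

$$\liminf_{n\to\infty}M\eta\ge\int_0^\infty G(z)\,dz>\Gamma\Bigl(1+\frac1m\Bigr),\qquad \lim_{n\to\infty}M\eta^m=\infty .$$

*If $m=2$, then also $\sigma(\eta)\to\infty$.*

**Proof.** By the Borel–Cantelli lemma, $F_\omega\to G$ uniformly. The displayed statements follow from (3), (4) and Fatou's lemma. For $m=2$ the limit distribution has finite mean and infinite variance by (4). It remains to use $\sigma(\eta)\ge\sigma(\min(\eta,T))$ and let first $n$ and then $T$ tend to infinity. □

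## 8. Comparison of error distributions

As in [17], let RND denote independent random points and LPT the points of an $LP_\tau$-sequence. The limit of $M\eta$ for RND is $\Gamma(1+1/m)$. For LPT with $m=2$, (3) and (4) give

$$\int_0^\infty G(z)\,dz\ge\int_0^2e^{-z^2}dz+\int_2^\infty\frac{dz}{1+8z^2}>0.943 .$$

**Table 1**
Limits (lower limit for the LPT mean) at $m=2$, under the assumptions of Theorem 8

| | $P\{\eta\ge2\}$ | $P\{\eta\ge3\}$ | $P\{\eta\ge4\}$ | $M\eta$ | $\sigma(\eta)$ |
|---|---|---|---|---|---|
| RND | $0.018$ | $1.2\cdot10^{-4}$ | $1.1\cdot10^{-7}$ | $0.886$ | $0.463$ |
| LPT | $\ge0.030$ | $\ge0.013$ | $\ge0.0077$ | $\ge0.943$ | $\infty$ |

Thus in the limit the mean error of LPT is at least 6% larger, and an error $\eta\ge3$ is more than a hundred times as frequent. The proof of (5) shows the cause: a single parity relation between the digits can exclude the whole neighborhood of the maximum.

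This does not contradict the experiment in [17]. In the usual ordering the first eight coordinates have polynomials of degree at most 5, so (8) cannot hold with large $\rho$. Nor does it contradict the bound $\eta\le A(n,\tau)$ in [17, Theorem 2], since that constant depends on $n$. The case $m=1$ is a true exception, because every one-dimensional projection of the net is equidistant.

The results are asymptotic and concern direction numbers selected from random candidates. They make no assertion about a particular published table such as that of [6, 9].
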